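\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{conv}[theo]{Convention}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A short proof of the collapse and separation of equilibria on AND--OR trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the zero-error randomized query complexity of read-once AND--OR trees of arbitrary shape. Ito and Suzuki (2024) proved that on every such tree, the best randomized depth-first algorithm has the same worst-case expected cost as the best directional algorithm in the sense of Saks and Wigderson, and that this remains true when the value of the root is prescribed. We give a proof of about one page. It is a single induction, and the only result it quotes is the minimax theorem for a finite matrix. At an AND root, we take a depth-first algorithm that is optimal for root value $0$, run it on a random assignment with root value $1$, and record the order in which it enters the subtrees. This random order is an optimal order for a directional algorithm. We also give a self-contained proof of the accompanying separation result, by exhibiting a tree with $23$ leaves on which no randomized depth-first algorithm is optimal.

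Keywords: AND--OR tree, randomized complexity, depth-first algorithm, directional algorithm, coupling.

MSC: Primary 68Q17, 68T20; Secondary 91A05.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

An AND--OR tree represents a Boolean formula in which no variable occurs twice. An algorithm finds the value of the formula by querying leaves, and it pays one unit per query. The \emph{$($zero-error$)$ randomized complexity} of a tree $T$ is
\begin{equation} \label{eq:R}
R(T) := \min_{A} \max_{\omega} \cost(A,\omega),
\end{equation}
where $A$ ranges over the randomized algorithms, $\omega$ ranges over the assignments, and $\cost$ is the expected number of queries. This paper concerns the effect of restricting the order of the queries. We use the model and the notation of Ito and Suzuki \cite{IS24}.

\begin{conv}
An \emph{AND--OR tree} is a finite rooted tree whose leaves are distinct Boolean variables and whose internal nodes are labeled AND or OR. Each internal node has two or more children. The tree need not be balanced, and the labels need not alternate. If $T$ is not a single leaf, then $v_1,\dots,v_n$ are the children of its root and $T_1,\dots,T_n$ are the subtrees rooted at them.
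\end{conv}

\begin{defi} \label{defi:algorithms}
Let $T$ be an AND--OR tree. We write $\cD(M)$ for the set of probability distributions on a finite set $M$, and $\mathfrak{S}_n$ for the set of permutations of $\{1,\dots,n\}$.
\begin{enumerate}
\item \textbf{(Assignments)} An \emph{assignment} gives each leaf a value in $\{0,1\}$. Those under which the root has value $i$ form the set $\Omega_i(T)$. The restriction of an assignment $\omega$ to $T_k$ is written $\omega_k$.

\item \textbf{(Algorithms)} A node is \emph{settled} once the answers received so far determine its value. A \emph{deterministic algorithm} is a decision tree that makes queries until the root is settled, and never queries a leaf that is settled or has a settled ancestor (alpha--beta pruning). A \emph{randomized algorithm} is a probability distribution on the deterministic algorithms.

\item \textbf{(Depth-first algorithms)} A deterministic algorithm is \emph{depth-first} if, for every internal node $v$, after its first query below $v$ it queries only leaves below $v$ until $v$ is settled. These algorithms form the set $\cA_{\DF}(T)$.

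\item \textbf{(Directional algorithms)} A depth-first algorithm is \emph{directional} if it goes through the leaves in one fixed order, skipping exactly those that pruning forbids. These algorithms form the set $\cA_{\dir}(T)$.

\item \textbf{(RDA)} The \emph{randomized directional algorithms} (RDAs) of Saks and Wigderson \cite{SW86} are defined by recursion. The only RDA on a leaf queries that leaf. On any other tree, an RDA $\langle \pi; B_1,\dots,B_n\rangle$ is specified by $\pi\in\cD(\mathfrak{S}_n)$ and an RDA $B_k$ on each $T_k$. It draws $\sigma$ from $\pi$ and runs $B_{\sigma(1)},B_{\sigma(2)},\dots$, each with fresh randomness, until the root is settled.
\end{enumerate}
\end{defi}

Restricting $A$ in \eqref{eq:R} to $\cD(\cA_{\DF}(T))$, to $\cD(\cA_{\dir}(T))$, and to the RDAs defines $R_{\DF}(T)$, $R_{\dir}(T)$, and $d(T)$, respectively. An RDA becomes a directional algorithm when all its random choices are fixed. Hence
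\begin{equation} \label{eq:chain}
R(T)\le R_{\DF}(T)\le R_{\dir}(T)\le d(T).
\end{equation}

For the so-called weakly balanced trees, all four values coincide. This goes back to Saks and Wigderson \cite{SW86}, and Kurita, Shimizu and Suzuki \cite{KSS22} worked out the multi-branching case. In contrast, Vereshchagin \cite{Ve98} constructed a tree with $R<d$, and Amano \cite{Am10} obtained larger gaps. For assignments with independent leaves, Peng et al.\ \cite{P17} showed that a directional algorithm is optimal among the depth-first ones. Ito and Suzuki then located the gap in \eqref{eq:chain} for arbitrary trees. In their theorem, a subscript $i$ means that $\omega$ in \eqref{eq:R} is restricted to $\Omega_i(T)$.

\begin{theo}[{\cite[Corollaries 5.1 and 5.2]{IS24}}] \label{theo:IS}
\leavevmode
\begin{enumerate}
\item \textup{(Collapse)} For every AND--OR tree $T$ and each $i\in\{0,1\}$,
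\[
R_{\DF,i}(T)=R_{\dir,i}(T)=d_i(T), \qquad R_{\DF}(T)=R_{\dir}(T)=d(T).
\]
\item \textup{(Separation)} Some AND--OR tree $V$ satisfies $R(V)<R_{\DF}(V)$.
\end{enumerate}
\end{theo}

\subsection{Our goal: A one-step collapse}

Our goal is a short proof of the whole of Theorem~\ref{theo:IS}. The only earlier proof known to us is the original one, which has two stages. The first stage shows $R_{\dir,i}=d_i$ by replacing sub-algorithms one at a time \cite[Section 3]{IS24}. The second shows $R_{\DF,i}=R_{\dir,i}$. It establishes a normal form for distributions that are hard for directional algorithms, and then builds a ``chimera'' algorithm from the conditional transition probabilities of a depth-first algorithm \cite[Section 4]{IS24}. The separation is deduced from the collapse and Vereshchagin's example.

We pass from depth-first algorithms to RDAs in one step. The replacement of sub-algorithms, the normal form and the transition probabilities all become unnecessary. No result of \cite{IS24}, \cite{SW86} or \cite{Ve98} is assumed.

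\subsection{Technical obstacles}

Suppose that the root is an AND node and that suitable RDAs on the subtrees are already available. All that remains is to choose $\pi$, and we would like to copy it from an optimal depth-first algorithm.

\begin{description}
\item[(Obstacle 1)] A depth-first algorithm may choose the next subtree according to the answers it has seen, and it stops at the first subtree of value $0$. On $\Omega_0(T)$, where the order matters, it therefore displays only part of a permutation, and this part depends on the assignment.
\item[(Obstacle 2)] The RDAs do not form a convex set. So the minimax theorem does not turn RDAs that do well against given distributions into one RDA that does well in the worst case.
\end{description}

\subsection{Ways around the obstacles}

For Obstacle 1, we take an algorithm that is optimal on $\Omega_0(T)$ but observe it on a random member of $\Omega_1(T)$. There it has to enter every subtree, so it displays a whole permutation. If we resample one subtree $T_j$ to have value $0$, the run does not change before it enters $T_j$. Thus one random permutation describes the algorithm for all $j$ simultaneously (Lemma~\ref{lemm:lower}).

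For Obstacle 2, we bound the cost of an RDA on each assignment directly. When several subtrees have value $0$, it is enough to look at the one whose value $0$ is the most expensive to establish (Lemma~\ref{lemm:upper}).

Several ingredients come from earlier work. Keeping one cost for each root value, and using assignments in which at most one child of an AND node has value $0$, are ideas of Saks and Wigderson \cite{SW86}. Ito and Suzuki already imitate a depth-first algorithm at the top level, and a form of our inequality \eqref{eq:product} occurs in their proof of \cite[Theorem 4.9]{IS24}. Comparing two runs up to their first difference is a standard device. Ben Daniel \cite[Section 3]{BD26} recently combined it with subtree-by-subtree accounting to prove lower bounds for unrestricted algorithms on read-once formulas. Our contribution is the choice of $\pi$ above and its direct comparison with the worst case of an RDA.

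Section~\ref{sec:def} fixes notation. Sections~\ref{sec:dir} and~\ref{sec:df} prove the two lemmas and the main theorem. Section~\ref{sec:remark} derives Theorem~\ref{theo:IS}, using for the separation a small tree that is analyzed in Section~\ref{sec:appendix}.

\section{Definitions and Preliminaries} \label{sec:def}

When an algorithm and an assignment are both random, they are drawn independently, and $\cost$ denotes the expectation over both.

\begin{defi} \label{defi:good}
Let $T$ be an AND--OR tree.
\begin{enumerate}
\item For $i\in\{0,1\}$, put
\[
R_{\DF,i}(T) := \min_{A\in\cD(\cA_{\DF}(T))}\ \max_{\omega\in\Omega_i(T)} \cost(A,\omega).
\]
A minimizing $A$ is said to \emph{achieve} $R_{\DF,i}(T)$. Such an $A$ is still an algorithm for all assignments, including those outside $\Omega_i(T)$. We define $R_{\dir,i}(T)$ and $d_i(T)$ in the same way, with $A$ ranging over $\cD(\cA_{\dir}(T))$ and over the RDAs, respectively.
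\item An RDA $B$ on $T$ is \emph{good} if $\cost(B,\omega)\le R_{\DF,i}(T)$ for both $i\in\{0,1\}$ and all $\omega\in\Omega_i(T)$.
\end{enumerate}
\end{defi}

Von Neumann's minimax theorem \cite{vN28} states that every finite real matrix $(M_{xy})$ satisfies $\min_p\max_y\sum_x p_xM_{xy}=\max_q\min_x\sum_y q_yM_{xy}$, where $p$ and $q$ range over probability vectors. For the matrix of costs with rows $\cA_{\DF}(T)$ and columns $\Omega_i(T)$, it gives the following.

\begin{prop}[Yao's principle \cite{Ya77}] \label{prop:yao}
For every AND--OR tree $T$ and $i\in\{0,1\}$, there is $S\in\cD(\Omega_i(T))$ such that $\cost(\beta,S)\ge R_{\DF,i}(T)$ for all $\beta\in\cA_{\DF}(T)$.
\end{prop}

Interchanging AND with OR and $0$ with $1$ preserves costs and all our classes of algorithms, and it interchanges $\Omega_0$ with $\Omega_1$. So every statement about AND roots has a dual for OR roots.

\begin{defi}
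Suppose that the root of $T$ is an AND node. For $j\in\{1,\dots,n\}$ and $\pi\in\cD(\mathfrak{S}_n)$, put
\begin{gather*}
a_j := R_{\DF,0}(T_j), \qquad b_j := R_{\DF,1}(T_j), \\
C_j(\pi) := a_j+\sum_{k\ne j}\Pr_{\sigma\sim\pi}[\,k\prec_\sigma j\,]\; b_k .
\end{gather*}
Here $k\prec_\sigma j$ means that $k$ comes before $j$ in the list $\sigma(1),\dots,\sigma(n)$.
\end{defi}

\section{Randomized directional algorithms} \label{sec:dir}

In this section we bound the cost of an RDA from above, for an arbitrary $\pi$.

\begin{lemm} \label{lemm:upper}
Suppose that the root of $T$ is an AND node and that $B_k$ is a good RDA on $T_k$ for each $k$. Let $\pi\in\cD(\mathfrak{S}_n)$ and $B=\langle\pi;B_1,\dots,B_n\rangle$.
\begin{enumerate}
\item If $\omega\in\Omega_1(T)$, then $\cost(B,\omega)\le\sum_k b_k$.
\item If $\omega\in\Omega_0(T)$, then $\cost(B,\omega)\le\max_j C_j(\pi)$.
\end{enumerate}
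\end{lemm}

\begin{proof}
(1) Every $v_k$ has value $1$, so $\cost(B_k,\omega_k)\le b_k$ for each $k$.

(2) Let $Z\neq\emptyset$ be the set of those $k$ for which $v_k$ has value $0$, and choose $j\in Z$ with $a_j$ largest. Fix $\sigma$, and let $f$ be the first member of $Z$ in the order $\sigma$. Then $B$ halts after evaluating $T_f$, so its expected cost given $\sigma$ is at most
\[
a_f+\sum_{k\prec_\sigma f}b_k\ \le\ a_j+\sum_{k\prec_\sigma j}b_k .
\]
The inequality holds because $a_f\le a_j$ and $f$ comes no later than $j$. Since $j$ does not depend on $\sigma$, the right-hand side has mean $C_j(\pi)$.
\end{proof}

\section{Randomized depth-first algorithms} \label{sec:df}

In this section we find a $\pi$ for which depth-first algorithms cannot beat the bounds of Lemma~\ref{lemm:upper}. An algorithm \emph{enters} $T_k$ when it first queries a leaf of $T_k$.

\subsection{The order observed on a true assignment}

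\begin{lemm} \label{lemm:lower}
Suppose that the root of $T$ is an AND node.
\begin{enumerate}
\item $\sum_k b_k\le R_{\DF,1}(T)$.
\item There is $\pi\in\cD(\mathfrak{S}_n)$ such that $\max_j C_j(\pi)\le R_{\DF,0}(T)$.
\end{enumerate}
\end{lemm}

\begin{proof}
For each $k$ and $i$, take $S_k^i\in\cD(\Omega_i(T_k))$ from Proposition~\ref{prop:yao}. For $\mathbf{t}\in\{0,1\}^n$, let $S^{\mathbf{t}}$ be the product distribution $S_1^{t_1}\times\dots\times S_n^{t_n}$. Every $A\in\cD(\cA_{\DF}(T))$ satisfies
\begin{equation} \label{eq:product}
\cost(A,S^{\mathbf{t}})\ \ge\ \sum_{k=1}^n\ \Pr_{\alpha\sim A,\ \omega\sim S^{\mathbf{t}}}[\,\alpha\text{ enters }T_k\text{ on }\omega\,]\; R_{\DF,t_k}(T_k).
\end{equation}
To see this, fix $k$ and condition on $\alpha$ and on all $\omega_l$ with $l\ne k$. These data determine whether $\alpha$ enters $T_k$, and its whole run before it does. If it enters, then it stays in $T_k$ until $v_k$ is settled and never returns. So its queries in $T_k$ are those of some $\beta\in\cA_{\DF}(T_k)$ that depends only on the data. As $\omega_k$ still has distribution $S_k^{t_k}$, the expected number of these queries is at least $R_{\DF,t_k}(T_k)$. Averaging over the data and summing over $k$ gives \eqref{eq:product}.

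(1) Let $\mathbf{1}=1\cdots1$. The distribution $S^{\mathbf{1}}$ is supported on $\Omega_1(T)$, where every algorithm enters every subtree. Apply \eqref{eq:product} with $\mathbf{t}=\mathbf{1}$ to an $A$ that achieves $R_{\DF,1}(T)$.

(2) Let $A$ achieve $R_{\DF,0}(T)$. Draw $\alpha\sim A$ and $\omega\sim S^{\mathbf{1}}$ independently. Let $\sigma\in\mathfrak{S}_n$ be the order in which $\alpha$ enters the subtrees on $\omega$, and let $\pi$ be the distribution of $\sigma$.

Given $j$, form $\omega'$ from $\omega$ by replacing $\omega_j$ with an independent sample from $S_j^0$. Then $\omega'$ is independent of $\alpha$ and has distribution $S^{\mathbf{t}}$, where $\mathbf{t}$ has its only $0$ in position $j$. The runs of $\alpha$ on $\omega$ and on $\omega'$ agree until $\alpha$ enters $T_j$. On $\omega'$, it then stays in $T_j$ until it finds that $v_j$ has value $0$, and halts. So on $\omega'$ it enters exactly $T_j$ and the subtrees $T_k$ with $k\prec_\sigma j$. The right-hand side of \eqref{eq:product} is therefore $C_j(\pi)$. Since $S^{\mathbf{t}}$ is supported on $\Omega_0(T)$,
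\[
C_j(\pi)\le\cost(A,S^{\mathbf{t}})\le R_{\DF,0}(T). \qedhere
\]
\end{proof}

\subsection{Proof of main theorem}

\begin{theo} \label{theo:main}
Every AND--OR tree $T$ has a good RDA. That is, a single RDA $B$ satisfies $\cost(B,\omega)\le R_{\DF,i}(T)$ for both $i\in\{0,1\}$ and all $\omega\in\Omega_i(T)$.
\end{theo}

\begin{proof}
We use induction on the height of $T$. On a single leaf there is only one algorithm, and it is good. Otherwise, by duality we may assume that the root is an AND node. Take a good RDA $B_k$ on each $T_k$, and take $\pi$ from Lemma~\ref{lemm:lower}. By Lemmas~\ref{lemm:upper} and~\ref{lemm:lower}, the RDA $\langle\pi;B_1,\dots,B_n\rangle$ is good.
\end{proof}

\section{Concluding remarks} \label{sec:remark}

We now read off the two parts of Theorem~\ref{theo:IS}.

\begin{coro}[Collapse] \label{coro:collapse}
Every AND--OR tree $T$ satisfies the following.
\begin{enumerate}
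\item $R_{\DF,i}(T)=R_{\dir,i}(T)=d_i(T)$ for $i=0,1$.
\item $R_{\DF}(T)=R_{\dir}(T)=d(T)=\max\{d_0(T),d_1(T)\}$.
\end{enumerate}
\end{coro}

\begin{proof}
We have
\begin{gather*}
R_{\DF,i}(T)\le R_{\dir,i}(T)\le d_i(T)\le R_{\DF,i}(T),\\
R_{\DF}(T)\le R_{\dir}(T)\le d(T)\le \max_{i}R_{\DF,i}(T)\le R_{\DF}(T).
\end{gather*}
In each line, the first two inequalities come from the inclusions between the classes of algorithms, and the third from Theorem~\ref{theo:main}. The final one holds because restricting the assignments cannot increase the worst-case cost.
\end{proof}

The minimax theorem turns these equalities into the corresponding equalities between the depth-first and the directional distributional complexities, among them \cite[Theorem 4.9]{IS24}. Also, a good RDA achieves $d_0(T)$ and $d_1(T)$ simultaneously. So \cite[Lemma 3.1]{SW86}, which the original proof uses as a tool, is here a consequence.

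\begin{coro}[Separation] \label{coro:separation}
There is an alternating AND--OR tree $V$ with $23$ leaves such that $R(V)<R_{\DF}(V)$.
\end{coro}

\begin{proof}
Let $X=x_1\vee\dots\vee x_{10}$ and $Y=y_1\vee\dots\vee y_{11}$, each a single OR node with its leaves, and put
\[
U=(X\wedge z)\vee w,\qquad V=U\wedge Y .
\]
In the Appendix we check that $R(V)\le 14$ and $R_{\DF}(V)\ge 14.12$.
\end{proof}

As in \cite{IS24}, one may instead obtain Theorem~\ref{theo:IS}\,(2) by combining Corollary~\ref{coro:collapse} with the tree of \cite{Ve98}. The tree $V$ serves only to make the separation independent of that example.

\section{Appendix} \label{sec:appendix}

This section contains the two computations for Corollary~\ref{coro:separation}. The collapse does not depend on them.

\subsection{Proof of $R(V)\le 14$}

To \emph{scan} a set of $11$ variables is to query them in uniformly random order until a $1$ appears or none is left. A scan costs $11$ if the set contains no $1$, and at most $6$ in expectation otherwise.

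Let $G=\{x_1,\dots,x_{10},w\}$ and $H=\{y_1,\dots,y_{11}\}$. Our algorithm scans these two sets one after the other, and a fair coin decides which comes first. If a scan finds no $1$, then $V$ has value $0$ and the algorithm halts. Suppose that both scans find a $1$. If the $1$ found in $G$ is $w$, then $V$ has value $1$. Otherwise $X$ has value $1$, so $V$ has the value of $z\vee w$. In that case the algorithm queries $z$, and then $w$ if the root is not yet settled. No query is made below a settled node.

The expected cost is at most $6+6+2=14$ if both sets contain a $1$. It is at most $11+\frac12\cdot 6=14$ if exactly one of them does, and it is $11$ if neither does.

\subsection{Proof of $R_{\DF}(V)\ge 14.12$}

Write $r_i$ for $R_{\DF,i}$. A leaf has $r_0=r_1=1$. An OR of $m$ leaves has $r_0=m$. It also has $r_1\ge(m+1)/2$, since every deterministic algorithm makes $(m+1)/2$ queries on average when a single $1$ is placed uniformly at random.

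As $C_j(\pi)\ge a_j$, Lemma~\ref{lemm:lower} shows that a tree with an AND root satisfies
\[
r_1(T)\ge\sum_k r_1(T_k),\qquad r_0(T)\ge\max_k r_0(T_k).
\]
For an OR root, the same holds with $r_0$ and $r_1$ interchanged. This yields the following lower bounds.
\[
\begin{array}{c|cccc}
 & X & X\wedge z & U & Y\\ \hline
r_0 & 10 & 10 & 11 & 11\\
r_1 & 5.5 & 6.5 & 6.5 & 6
\end{array}
\]
Now apply Lemma~\ref{lemm:lower}\,(2) to $V$, and let $p$ be the probability under the resulting $\pi$ that $Y$ comes before $U$. Then
\begin{align*}
R_{\DF}(V)\ge r_0(V)&\ge\max\{\,11+6p,\ 11+6.5(1-p)\,\}\\
&\ge \tfrac{13}{25}\,(11+6p)+\tfrac{12}{25}\,\bigl(11+6.5(1-p)\bigr)=14.12 .
\end{align*}

\begin{thebibliography}{9}

\bibitem{Am10}
K.~Amano.
On directional vs.\ undirectional randomized decision tree complexity for read-once formulas.
\emph{Conferences in Research and Practice in Information Technology} 109 (2010), 25--29.

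\bibitem{BD26}
S.~Ben Daniel.
The Saks--Wigderson exponent for read-once threshold formulas.
arXiv:2609.31053 (2026).

\bibitem{IS24}
F.~Ito and T.~Suzuki.
Separation and collapse of equilibria inequalities on AND--OR trees without shape constraints.
arXiv:2405.20138 (2024).

\bibitem{KSS22}
R.~Kurita, T.~Shimizu and T.~Suzuki.
Weakly balanced multi-branching AND-OR trees: Reconstruction of the omitted part of Saks-Wigderson (1986).
\emph{RIMS K\^oky\^uroku} 2228 (2022), 148--167.

\bibitem{vN28}
J.~von Neumann.
Zur Theorie der Gesellschaftsspiele.
\emph{Mathematische Annalen} 100 (1928), 295--320.

\bibitem{P17}
W.~Peng, N.~Peng, K.~Ng, K.~Tanaka and Y.~Yang.
Optimal depth-first algorithms and equilibria of independent distributions on multi-branching trees.
\emph{Information Processing Letters} 125 (2017), 41--45.

\bibitem{SW86}
M.~Saks and A.~Wigderson.
Probabilistic Boolean decision trees and the complexity of evaluating game trees.
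In \emph{Proc.\ 27th IEEE Symposium on Foundations of Computer Science} (1986), 29--38.

\bibitem{Ve98}
N.~K.~Vereshchagin.
Randomized Boolean decision trees: Several remarks.
\emph{Theoretical Computer Science} 207 (1998), 329--342.

\bibitem{Ya77}
A.~C.-C.~Yao.
Probabilistic computations: Toward a unified measure of complexity.
In \emph{Proc.\ 18th IEEE Symposium on Foundations of Computer Science} (1977), 222--227.

\end{thebibliography}

\end{document}
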